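# The Exact Limits of Stochastic Acceleration in Inverse Problems with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many passes over the data can minibatching save in a linear inverse problem? Current criteria compare upper bounds through a ratio of Lipschitz constants. We give the exact answer for large problems whose measurement vectors are independent Gaussians with finitely many known covariances. For a general, possibly non-separable prior, we determine the smallest estimation error that any algorithm can reach in a given number of passes. The lower bound allows arbitrary denoisers, preconditioners and data-dependent minibatches, and an explicit ordered-subsets iteration attains it. For identically distributed measurements, a fixed cyclic order is optimal at every budget. Near a recovery threshold, the best speedups over full-batch methods are then exactly $1$ for independent sampling, $e-1$ for random reshuffling and $2$ for the cyclic order, in the limit of small minibatches. For heterogeneous measurements we find the exact speedup and the optimal sampling rates. Once all algorithms are allowed, a fast-decaying spectrum is neither necessary nor sufficient for a large speedup.

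## 1. Introduction

We wish to estimate an image $x^\dagger\in\mathbb R^d$ from noisy measurements

$$b=Ax^\dagger+\sigma w,\qquad A\in\mathbb R^{n\times d},\quad w\sim N(0,I_n).\tag{1.1}$$

A full-batch method applies $A$ and $A^T$ in each iteration, followed by a proximal operator or a denoiser. A stochastic or ordered-subsets method applies only a block of rows $A_S$ and its transpose. Both are usually assessed by the number of passes they make over the rows.

Tang, Egiazarian, Golbabaee and Davies [1] found that Katyusha [2] greatly outperforms FISTA on some inverse problems, but not on deblurring or Gaussian compressed sensing. To predict this they introduced the stochastic acceleration (SA) factor of a partition $S_1,\dots,S_K$,

$$\Upsilon=\frac{\|A\|^2}{\max_k\|A_{S_k}\|^2},\tag{1.2}$$

and tied it to the decay of the spectrum of $A^TA$. See also the survey [3]. They left open which minibatch scheme is best, what the limits are with plug-and-play priors, and how much of the gain survives preconditioning.

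These questions concern the best possible algorithms, whereas (1.2) compares guarantees for particular ones. Known lower bounds do not answer them. Finite-sum lower bounds [4] concern worst-case functions and lose constant factors, as do the matrix–vector lower bounds for linear systems [5, 6]. Exact results exist for Gaussian matrices: approximate message passing (AMP) [7, 8] is optimal among first-order methods with Lipschitz updates and a fixed number of iterations [9, 10]. But those results count full matrix products, so they do not measure what minibatching saves.

We answer all three questions exactly for Gaussian measurements.

### 1.1. Highlights of this work

#### 1.1.1. The optimal error for a given number of passes

To each sequence of minibatches we attach a deterministic recursion that tracks how stale each measurement is. No algorithm can beat the error predicted by this recursion, even if it chooses minibatches from the data and has unlimited computing power (Theorem 4.2). The only restriction is that it makes $o(d/\log d)$ products with blocks of $A$ or $A^T$. An ordered-subsets form of AMP attains the prediction (Theorem 4.3).

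Sequential and minibatch forms of AMP appear in [11, 12]. Rossetti, Nazer and Reeves [13] derive a state evolution for partial updates and compare update schedules in a spiked matrix model. Our algorithm belongs to this family. What we add is optimality over all algorithms and schedules, and the exact constants that follow.

#### 1.1.2. The best minibatch scheme

Theorem 4.5 solves the scheduling problem when the rows share one covariance.

> *For every regular prior, noise level and budget, it is optimal to cycle through a fixed partition. Reshuffling, importance sampling and greedy selection by residuals cannot do better.*

#### 1.1.3. The exact acceleration factor

The number of passes diverges near a recovery threshold. In this regime Theorem 5.3 bounds the speedup available with $K$ minibatches by

$$\frac{2}{1/K+\chi},$$

where $\chi\in(0,1]$ measures how evenly the bottleneck is spread over the measurements. The bound is attained for $K=\infty$, and for every $K$ when $\chi=1$.

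> *With identically distributed rows, the best speedup near a threshold is $2K/(K+1)$. With independent uniform minibatches there is no speedup, however they are used.*

A factor of two is familiar from comparisons of specific methods: Gauss–Seidel against Jacobi [14], and serial against flooding schedules in LDPC decoding [15]. Here it is a limit on every algorithm. Section 5.2 then examines the role of the spectrum.

### 1.2. Outline

Section 2 gives an example and Section 3 the model. Section 4 states the lower bound, the matching algorithm and the optimal schedule. Section 5 evaluates the speedup, and Section 6 concludes. The proofs are in the appendices.

## 2. A motivating example

Let $A$ be a large square matrix with independent $N(0,1/d)$ entries. Let $x^\dagger$ be standard Gaussian, and let the noise tend to zero after $d\to\infty$. Every method receives the backprojection $A^Tb$ for free. The table gives the smallest mean squared error per pixel after an integer number $\tau$ of further passes, in the limit of small minibatches.

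| Access to the rows | Smallest possible error |
|---|---|
| Full products | $1/(\tau+2)$ |
| Independent uniform minibatches | $1/(\tau+2)$ |
| Rows reshuffled in every pass | $1/((e-1)\tau+2)$ |
| Fixed cyclic order | $1/(2\tau+O(1))$ |
| Any adaptive rule | The same as the cyclic order |

The first two lines agree with the absence of acceleration that [1] observed for a Gaussian matrix. The others show a gain that (1.2) cannot detect, since it does not depend on the order of the minibatches.

## 3. Notations and definitions

Limits are taken as $d\to\infty$, with $n/d\to\delta\in(0,\infty)$ and $\sigma>0$ fixed. We use $o_P$ and $O_P$ for orders in probability. Inequalities between vectors hold entrywise.

The rows $a_i^T$ of $A$ form a fixed number $J$ of groups, of sizes $n_j=\theta_jn$ with $\theta_j>0$. Group $j$ is the matrix

$$G_jB_j/\sqrt d,$$

where $G_j$ is an $n_j\times d$ standard Gaussian matrix and $B_j$ is a known $d\times d$ matrix with $\|B_j\|=O(1)$. For example, $B_j$ may be a blur, a spatial window or a projection. Put $\Sigma_j=B_j^TB_j$ and $B_0=\Sigma_0=I$.

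The image, the noise and the $G_j$ are independent. The prior of $x^\dagger$ is centered and supported in $\{\|x\|^2\le\beta d\}$ for a constant $\beta$. It enters our results through a denoising problem. For $p=(p_0,\dots,p_J)\ge0$, let

$$\Lambda_p=\sum_{j=0}^Jp_j\Sigma_j,\qquad \zeta_p=\Lambda_px^\dagger+\Lambda_p^{1/2}z,\qquad \bar x_p=\mathbb E[x^\dagger\mid\zeta_p],\tag{3.1}$$

with $z$ standard Gaussian. The vector $\zeta_p$ is a sufficient statistic for observing each $B_jx^\dagger$ in white noise of variance $1/p_j$.

**Definition 3.1 (Regular prior).** The prior is *regular* if the following hold for every $p$.

- **(R1)** For $0\le j\le J$, $\|B_j(x^\dagger-\bar x_p)\|^2/d\to m_j(p)$ in probability, where $m_j$ is positive and locally Lipschitz.
- **(R2)** There is a denoiser $\mathcal D_p$, with Lipschitz constant bounded in $d$, such that $\|\mathcal D_p(\zeta_p)-\bar x_p\|=o_P(\sqrt d)$.

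The lower bound uses only (R1). Examples of regular priors include:

- bounded i.i.d. pixels, when the $B_j$ are diagonal with a limiting joint distribution of entries;
- Bernoulli–Gaussian pixels, when $J=1$ and $B_1=I$;
- Gaussian priors whose bounded covariance shares an eigenbasis with the $\Sigma_j$, with a limiting joint spectrum.

The unbounded examples are conditioned on $\|x\|^2\le\beta d$. For large $\beta$ this changes their law by an exponentially small amount.

Let $V_p$ be the posterior covariance in (3.1). We use the standard identity [16]

$$\partial_{p_k}\mathbb E\|B_j(x^\dagger-\bar x_p)\|^2=-\mathbb E\operatorname{tr}(\Sigma_jV_p\Sigma_kV_p).\tag{3.2}$$

It shows that $(m_j)_j$ is the gradient of a concave function and is nonincreasing in every coordinate. With the Cauchy–Schwarz inequality it also gives $\partial_jm_j\le-m_j^2$, so $m_j$ is strictly decreasing in $p_j$. Unless stated otherwise, we set $p_0=0$ and regard $p$ as a vector in $\mathbb R^J$.

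**Definition 3.2 (Minibatch algorithm).** An algorithm knows $b$, $\sigma$, the prior, the groups and the $B_j$. It accesses $A$ through *forward calls* $(S,x)\mapsto A_Sx$ and *adjoint calls* $y\mapsto A^Ty$, and makes $o(d/\log d)$ calls in total. Its queries and its output $\hat x$ are arbitrary measurable functions of $b$, the earlier answers and an independent random seed.

Adjoint calls are free. In the model with $K$ minibatches, a forward call has $|S|\le n/K$ and costs $1/K$ passes. In the model $K=\infty$, any set $S$ is allowed, at cost $|S|/n$.

Thus $K=1$ describes full-batch methods. A minibatch gradient is one forward call and one adjoint call. Some limit on the number of calls is necessary, because $n$ adjoint calls reveal $A$.

## 4. The limits of minibatch algorithms

### 4.1. A lower bound for every schedule

Identify the rows with consecutive subintervals of $[0,1]$ of length $1/n$. Group $j$ then has measure $\theta_j$, and from now on $|S|$ denotes measure. A *schedule* is a finite sequence of measurable sets $S_1,\dots,S_T\subseteq[0,1]$. Define the nondecreasing map

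$$\Psi_j(p)=\frac{\delta\theta_j}{\sigma^2+m_j(p)},\qquad 1\le j\le J.$$

**Definition 4.1 (State evolution).** Every row $i$ stores a number $q_i$, initially $\Psi_j(0)$ in group $j$. Let $p^t\in\mathbb R^J$ be the vector of group averages of this table after step $t$. Step $t$ sets

$$q_i\leftarrow\Psi_j(p^{t-1})\quad\text{for the rows }i\in S_t\text{ of group }j.$$

A row therefore contributes precision according to the quality of the last image on which it was evaluated.

**Theorem 4.2 (Lower bound).** *Assume (R1), and consider any algorithm that uses a bounded number of passes. Let $p^T$ be the state evolution along the sets that it actually queries. Then*

$$\frac1d\|\hat x-x^\dagger\|^2\ge m_0(p^T)-o_P(1).$$

The proof is in Appendix B. It shows that everything the algorithm sees can be simulated from the denoising problem (3.1), up to relative entropy $o(d)$.

### 4.2. A matching algorithm

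Write $j(i)$ for the group of row $i$ and $t(i)$ for the last step at which it was visited.

> **Algorithm 1 (Ordered-subsets AMP).** Set $x^0=0$, $t(i)=0$ and $y_i=b_i/(\sigma^2+m_{j(i)}(0))$. Maintain the table of Definition 4.1 and the vector
> $$\zeta=A^Ty+\sum_{i=1}^n\frac{q_i}{n_{j(i)}}\Sigma_{j(i)}x^{t(i)}.$$
> For $t=1,\dots,T$:
> 1. Set $x^t=\mathcal D_{p^{t-1}}(\zeta)$.
> 2. For $i\in S_t$, with $v=m_{j(i)}(p^{t-1})$, set $y_i\leftarrow(b_i-a_i^Tx^t+vy_i)/(\sigma^2+v)$.
> 3. Update $q_i$ and $t(i)$ on $S_t$, and update $\zeta$.
>
> Return $\hat x=\mathcal D_{p^T}(\zeta)$.

After the initial weighted backprojection, each step needs one product with $A_{S_t}$, one with $A_{S_t}^T$ and one denoiser call. So the algorithm makes no other use of the free adjoint calls.

A *cell* of a schedule consists of the rows with a given group and a given pattern of membership in $S_1,\dots,S_T$.

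**Theorem 4.3 (Achievability).** *Let the prior be regular and fix a schedule. Run Algorithm 1 on row sets, chosen independently of the data, whose cell proportions converge to those of the schedule. Then $\|\hat x-x^\dagger\|^2/d\to m_0(p^T)$ in probability.*

The proof is in Appendix C. The two theorems give the following.

**Corollary 4.4.** *For a regular prior, the infimum of the asymptotic errors achievable with $K$ minibatches in $\tau$ passes is*

$$\operatorname{Err}_K(\tau)=\inf m_0(p^T),$$

*where the infimum is over admissible schedules of cost at most $\tau$.*

### 4.3. The optimal order

**Theorem 4.5.** *Let $J=1$. For finite $K$, cycling through a fixed partition into $K$ equal sets maximizes $p^t$ for all $t$ simultaneously. Hence $\operatorname{Err}_K(t/K)=m_0(p^t)$, where*

$$p^t=\frac1K\sum_{r=1}^K\Psi(p^{t-r})\quad(t\ge0),\qquad p^t=0\quad(t<0).\tag{4.1}$$

*Moreover, $\operatorname{Err}_\infty(\tau)=m_0(p(\tau))$, where*

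$$p(\tau)=\int_{\tau-1}^{\tau}\Psi(p(s))\,ds\quad(\tau\ge0),\qquad p(\tau)=0\quad(\tau<0).\tag{4.2}$$

The proof is in Appendix A.

Theorems 4.2 and 4.3 also give the optimal error under a prescribed sampling rule. By the law of large numbers, independent uniform subsets of measure $1/K$ give

$$p^t=p^{t-1}+\tfrac1K\big(\Psi(p^{t-1})-p^{t-1}\big).\tag{4.3}$$

Reshuffling the rows into $K$ new minibatches in every pass gives

$$p^t=p^{t-1}+\tfrac1K\big(\Psi(p^{t-1})-p^{K\lfloor(t-1)/K\rfloor}\big).\tag{4.4}$$

The table in Section 2 is the case $m_0(p)=1/(1+p)$ and $\Psi(p)=1+p$.

## 5. Evaluating the stochastic acceleration

**Definition 5.1 (Exact SA factor).** Let $\tau_K$ be the infimum of the costs of admissible schedules with $m_0(p^T)\le\varepsilon$. The *exact SA factor* at accuracy $\varepsilon$ is $\Upsilon_K^\star=\tau_1/\tau_K$.

By Corollary 4.4, this compares the best full-batch algorithm with the best minibatch algorithm.

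### 5.1. Problems near a recovery threshold

Fix everything except the sampling ratio $\delta$, and assume that the $m_j$ are continuously differentiable.

**Definition 5.2 (Threshold).** A number $\delta_c>0$ is a *threshold* if two conditions hold.

1. The number $\tau_1$ is finite for $\delta>\delta_c$ and tends to infinity as $\delta\downarrow\delta_c$.
2. At $\delta=\delta_c$, the Jacobian of $\Psi$ is the same matrix $M$ at all fixed points in $\{m_0\ge\varepsilon\}$. This matrix has positive entries and spectral radius one.

For $J=1$ and $B_1=I$, this is the usual phase transition of AMP. Let $m_1(p_\varepsilon)=\varepsilon$. Then

$$\delta_c=\max_{p\le p_\varepsilon}p\,(\sigma^2+m_1(p))$$

is a threshold whenever the maximum is not attained at $p_\varepsilon$. This happens for uniform $\pm1$ pixels if $\varepsilon$, and then $\sigma$, are small enough, because $p\,m_1(p)\to0$ as $p\to\infty$.

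Let $l$ and $r$ be the positive left and right Perron vectors of $M$, with $l^Tr=1$. Define

$$\omega_j=l_jr_j,\qquad \chi=\Big(\sum_{j=1}^J\sqrt{\theta_j\omega_j}\Big)^2\le1.$$

The weight $\omega_j$ is the share of the bottleneck carried by group $j$. We have $\chi=1$ exactly when $\omega=\theta$, and in particular when $J=1$.

**Theorem 5.3 (Exact acceleration).** *As $\delta$ decreases to a threshold,*

$$\limsup\Upsilon_K^\star\le\frac{2}{1/K+\chi}.$$

*The limit exists and equals this bound if $K=\infty$ or $\omega=\theta$.*

*For $J=1$ and finite $K$, the best speedup tends to $1$ under independent sampling, and to $(1+1/K)^K-1$ under reshuffling.*

The proof is in Appendix D. The optimal scheme for $K=\infty$ cycles within every group, and visits the rows of group $j$ at a rate proportional to $\sqrt{\omega_j/\theta_j}$. A similar square-root rule is known in broadcast scheduling [17].

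**Remark.** The theorem also quantifies the cost of extra proximal steps, which [1] identifies as a second bottleneck. Let $J=1$, and suppose that a denoiser call costs $c$ passes. Near a threshold, Algorithm 1 has total cost asymptotic to $\frac{K+1}{2}(\frac1K+c)\tau_1$. For $K>1$, this improves on its full-batch version exactly when $c<1/K$.

### 5.2. The role of the spectrum

By choosing $\Sigma_1$ we can make the spectrum decay as fast as we wish, and make (1.2) arbitrarily large. For a Gaussian prior with covariance $\Gamma$, however, the optimal denoiser is the preconditioner $(\Gamma^{-1}+p\Sigma_1)^{-1}$. It removes almost all of that advantage.

**Theorem 5.4.** *Let $J=1$, let the prior be Gaussian as in Section 3, and put $\mathrm{snr}=m_1(0)/\sigma^2$. For every spectrum, sampling ratio and accuracy,*

$$\tau_1\le2\tau_\infty+\ln(1+\mathrm{snr})+4.$$

In the other direction, take $J=1$, $B_1=I$ and $\delta=1$. Then (1.2) is at most $4+o_P(1)$ for every partition, but the exact factor can be arbitrarily large.

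**Proposition 5.5.** *In this setting, let the pixels be i.i.d. with law $(1-\rho)\delta_0+\rho N(0,1)$, and let $\varepsilon=\sigma^2\to0$. For all small $\rho$,*

$$\liminf\Upsilon_\infty^\star\ge\frac{c}{\rho\ln^2(1/\rho)},$$

*where $c>0$ is an absolute constant.*

Both proofs are in Appendix E. In Proposition 5.5 the gain comes from having many more measurements than the prior requires, as in sketching methods for constrained least squares [18]. Neither result contradicts the inequalities of [1], which concern unpreconditioned methods with step sizes set by global Lipschitz constants.

## 6. Conclusion

For Gaussian measurements, one recursion describes the best possible use of any sequence of minibatches. It identifies the optimal order, gives exact speedups near a recovery threshold, and shows how the prior and preconditioning change the role of the spectrum.

The results are asymptotic, and they treat the covariances as known and free to use. They do not cover deterministic operators such as the Radon transform, or covariances that must be learned from the products. Exact speedups in those settings remain open.

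## Appendix A. Elementary properties and the proof of Theorem 4.5

Since $\Psi$ is nondecreasing, induction shows that the table is nondecreasing in time. The state evolution also preserves inequalities between initial tables.

**Lemma A.1.** *Suppose that a bounded nonnegative table with averages $\hat p^t$ follows a schedule of cost at most $\tau$. Suppose its initial values are at most $\Psi_j(0)+\eta$, and its written values are at most $\Psi_j(\hat p^{t-1})+\eta$. Then $\hat p^t_j\le p^t_j+\eta e^{c\tau}$, where $c$ does not depend on the schedule.*

*Proof.* Let $E_t=\max_j(\hat p^t_j-p^t_j)_+$. At most a fraction $|S_s|/\theta_j$ of group $j$ was last written at step $s$. Monotonicity and Lipschitz continuity give $E_t\le\eta+c\sum_{s\le t}|S_s|E_{s-1}$. Apply the discrete Gronwall inequality. ∎

The same argument bounds two-sided perturbations.

*Proof of Theorem 4.5.* In any admissible schedule, the rows written during the last $r$ steps have measure at most $r/K$. Values written more recently are larger. Therefore

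$$p^t\le\frac1K\sum_{r=1}^K\Psi(p^{t-r}),$$

with equality for the cyclic schedule. Induction gives the first claim.

The recursion (4.1) is the Euler scheme for the Lipschitz Volterra equation (4.2). It converges to the unique solution $p(\cdot)$, which is therefore nondecreasing and can be approached by schedules.

Now take any schedule. Put $c_t=\sum_{s\le t}|S_s|$, and set $\tilde p(s)=p^{t-1}$ on $[c_{t-1},c_t)$ and $\tilde p(s)=0$ for $s<0$. The same counting argument gives

$$p^t\le\int_{c_t-1}^{c_t}\Psi(\tilde p(s))\,ds.$$

By induction, $p^t\le p(c_t)$. ∎

## Appendix B. The proof of Theorem 4.2

### B.1. Denoising limits survive a small change of measure

**Lemma B.1.** *Fix $p$. Let $\mathbb P$ and $\tilde{\mathbb P}$ be laws of $(x^\dagger,\mathcal T)$ under which $x^\dagger$ has the prior law, with $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=o(d)$. Suppose that under $\tilde{\mathbb P}$ there is a sufficient statistic $\zeta(\mathcal T)$ whose joint law with $x^\dagger$ is (3.1). Then under $\mathbb P$, for $0\le j\le J$, every estimator $\hat u(\mathcal T)$ satisfies*

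$$\|\hat u-B_jx^\dagger\|^2/d\ge m_j(p)-o_P(1).$$

*Proof.* Otherwise there are $v<m_j(p)$ and $c>0$ such that, along a subsequence, the event $\|\hat u-B_jx^\dagger\|^2\le vd$ has probability at least $c$. Let $\mathbb P'$ be $\mathbb P$ conditioned on this event. Then

$$\mathrm{KL}(\mathbb P'\|\tilde{\mathbb P})\le\big(\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\ln2\big)/c=o(d).$$

Fix $s>0$. Under both laws, append $\xi=sB_jx^\dagger+\sqrt s\,z'$ with fresh Gaussian noise. Let $\varphi(\xi\mid x)$ be its density, and put

$$H=\ln\frac{\varphi(\xi\mid x^\dagger)}{\int\varphi(\xi\mid x)\,\tilde{\mathbb P}(dx\mid\zeta)}.$$

The pointwise form of the I-MMSE formula [19, 20], a consequence of Girsanov's theorem, states that

$$h(x^\dagger):=\tilde{\mathbb E}[H\mid x^\dagger]=\frac12\int_0^s\mathbb E\big[\|B_j(x^\dagger-\bar x_{p+t\mathbf e_j})\|^2\mid x^\dagger\big]\,dt.$$

Here $\mathbf e_j$ is a coordinate vector. By (R1) and boundedness, $h/d$ converges in $L^1$ to $\frac12\int_0^sm_j(p+t\mathbf e_j)\,dt$. This also holds under $\mathbb P'$, where the law of $x^\dagger$ has density at most $1/c$ with respect to the prior.

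The gradients of $H$ in $\zeta$ and $\xi$ have norm $O(\sqrt d)$, because the prior is supported in a ball of that radius. By Gaussian concentration, $H-h$ is sub-Gaussian under $\tilde{\mathbb P}$, with variance proxy $O(d)$. The variational formula for relative entropy now gives $\mathbb E'(H-h)=o(d)$. Hence

$$\mathbb E'H=\frac d2\int_0^sm_j(p+t\mathbf e_j)\,dt+o(d).$$

On the other hand, the chain rule gives

$$\mathbb E'H\le I_{\mathbb P'}(x^\dagger;\xi\mid\mathcal T)+\mathrm{KL}(\mathbb P'\|\tilde{\mathbb P})\le\tfrac12svd+o(d).$$

In the last step we bounded the mutual information by the mean divergence of $N(sB_jx^\dagger,sI)$ from $N(s\hat u,sI)$. For small $s$ the two displays contradict each other. ∎

### B.2. The conditional law of the answers

Let $Q=o(d/\log d)$ bound the number of calls. We split each call into one call to each $G_j$, which only reveals more. The *past* includes the random seed.

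Given $x^\dagger$ and the past, the groups are independent. We therefore describe one group and drop its index. Put $u=Bx^\dagger$, so that $b=Gu/\sqrt d+\sigma w$. We maintain three subspaces:

- $\mathcal X\subseteq\mathbb R^d$, spanned by the forward queries and the adjoint answers;
- $\mathcal Y$, spanned by the completed adjoint queries;
- the space $\mathcal E$ of matrices spanned by the linear measurements of $G$ made in the calls.

Let $\bar G=P_{\mathcal E}G$. Before conditioning on $b$, the likelihood of $b$ given these measurements is

$$\mathcal L(u)=N\big(b;\ \bar Gu/\sqrt d,\ C(u)\big),\qquad y^TC(u)y=\sigma^2\|y\|^2+\frac1d\|P_{\mathcal E^\perp}(yu^T)\|_F^2.$$

Given $x^\dagger$, every observation is a linear function of $(G,w)$, with coefficients determined by the past. The conditional law of $(G,w)$ is therefore the standard Gaussian law conditioned on the observed linear equations. With $g=C^{-1}(b-\bar Gu/\sqrt d)$, this gives

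$$\mathbb E[w\mid x^\dagger,\text{past}]=\sigma g,\qquad \operatorname{Cov}(w\mid x^\dagger,\text{past})=I-\sigma^2C^{-1}.\tag{B.1}$$

We use two kinds of steps.

- In a forward call, we first add the query vector to $\mathcal X$. The answer is then a function of $GP_{\mathcal X}$. We call such a step *inner*.
- In an adjoint call, we may take $y$ to be a unit vector orthogonal to $\mathcal Y$. We reveal $P_{\mathcal X}G^Ty$ in an inner step and $P_{\mathcal X^\perp}G^Ty$ in an *outer* step. We then enlarge $\mathcal X$ and $\mathcal Y$.

Write $u_\perp=P_{\mathcal X^\perp}u$.

*Inner steps.* Before and after an inner step, $\bar G=\bar GP_{\mathcal X}$, and $\mathcal E$ is the orthogonal sum of $\mathcal Y\otimes\mathcal X^\perp$ and a space of matrices with rows in $\mathcal X$. So $\mathcal L(u)$ depends on $u$ only through $P_{\mathcal X}u$ and $\|u\|$. By Bayes' rule, the new orthonormal coordinates of $G$ have density

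$$\mathcal L_{\rm new}(u)/\mathcal L_{\rm old}(u)\tag{B.2}$$

with respect to the standard Gaussian measure. This is a probability density for every vector $u$.

*Outer steps.* The answer is conditionally Gaussian on $\mathcal X^\perp$, with mean and covariance

$$\alpha u_\perp\quad\text{and}\quad P_{\mathcal X^\perp}-\frac{y^TC^{-1}y}{d}\,u_\perp u_\perp^T,\qquad\text{where }\alpha=\frac{\langle y,g\rangle}{\sqrt d}.\tag{B.3}$$

Since $C\succeq\sigma^2I+\|u_\perp\|^2yy^T/d$, the variance in the direction of $u_\perp$ lies in $[\sigma^2/(\sigma^2+\|u\|^2/d),\,1]$.

### B.3. The total signal strength

Let $\mathcal X_t$ be the space $\mathcal X$ just after the $t$-th forward query has been added, with $\mathcal X_0=\{0\}$. For the group $j$ under consideration, put

$$v_j^t=\frac1d\operatorname{dist}(u,\mathcal X_t)^2,\qquad \hat p_j=\frac1d\sum_{i\text{ in group }j}\frac1{\sigma^2+v_j^{t(i)}}.$$

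Write $\hat p^t$ for the value after forward call $t$. It is bounded and nondecreasing in $t$.

**Lemma B.2.** *At any stopping time between calls, which may depend on $x^\dagger$, the coefficients of the completed outer steps satisfy $\sum_s\alpha_s^2\le\hat p_j+o_P(1)$.*

*Proof.* After outer step $s$, the number $\langle y_s,w\rangle$ is determined by $x^\dagger$ and the past. By (B.1) it equals $\sigma\langle y_s,g\rangle$ at the stopping time. Just before that step, its conditional mean is $\sigma\sqrt d\,\alpha_s$ and its conditional variance is at most one. The $y_s$ are orthonormal, so

$$\Big(\sum_s\alpha_s^2\Big)^{1/2}\le\|g\|/\sqrt d+O_P(\sqrt{Q/d}).$$

Also by (B.1),

$$\sigma^2\big(\|g\|^2-\operatorname{tr}C^{-1}\big)=\mathbb E\big[\|w\|^2-n_j\mid x^\dagger,\text{past}\big]=O_P(\sqrt d).$$

It remains to bound $\operatorname{tr}C^{-1}$. Choose an orthonormal basis $(\bar u_k)$ of $\mathbb R^d$ adapted to the nested spaces $\mathcal X_t$. Let $\mathcal R_k$ be the coordinate subspace of the rows $i$ with $\bar u_k\in\mathcal X_{t(i)}$. Then $\mathcal E\subseteq\bigoplus_k(\mathcal R_k+\mathcal Y)\otimes\bar u_k$, so

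$$C\succeq C':=\sigma^2I+\frac1d\sum_k\langle u,\bar u_k\rangle^2P_{(\mathcal R_k+\mathcal Y)^\perp}.$$

Omitting $\mathcal Y$ from this formula gives the diagonal matrix $C''$ with entries $\sigma^2+v_j^{t(i)}$. The difference $C''-C'$ is positive semidefinite, with trace at most $Q\|u\|^2/d=O(Q)$. Both matrices dominate $\sigma^2I$. Thus

$$\operatorname{tr}C^{-1}\le\operatorname{tr}(C'')^{-1}+O(Q)=d\hat p_j+o(d).\qquad∎$$

### B.4. The simulation

Fix $p\in(0,\infty)^J$ and $\eta>0$. Stop at the first $t$ with $\hat p^t\not\le p$, after adding query $t$ to $\mathcal X$ but before answering it. If there is no such $t$, stop when the algorithm ends.

We add the following *hints* to the transcript. The algorithm ignores them.

- For each group, we add $\|u\|^2$, and $\langle u,\bar u_k\rangle$ for each new orthonormal basis vector of $\mathcal X$, all rounded to precision $d^{-10}$.
- Before each outer step, we add a rounding $\hat\alpha$ of $\alpha$ to precision $1/d$.
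- At each step, we add a bit that says whether we stop.

As a safeguard, we also stop if $\sum\hat\alpha^2$ in group $j$ is about to exceed $p_j+\eta$. By Lemma B.2, this happens with probability tending to zero. There are $O(Q+1)$ hints, each with polynomially many possible values. They are functions of $x^\dagger$ and the past, so Section B.2 still applies.

We complete each outer answer to a vector $o\in\mathbb R^d$ by adding $P_{\mathcal X}(\hat\alpha u+z)$, with fresh Gaussian $z$. After stopping, we append one observation $o=\hat\alpha u+z$ per group, with $\hat\alpha$ chosen so that $\sum\hat\alpha^2=p_j+\eta$. Let $\mathbb P$ be the law of $x^\dagger$ and this augmented transcript.

Now define $\tilde{\mathbb P}$. Draw $x^\dagger$ from the prior, keep the law of the seed, and generate the transcript as follows.

1. Draw each hint uniformly from its possible values.
2. Draw $b$ from $\mathcal L(\tilde u)$, and inner answers from (B.2) with $u$ replaced by $\tilde u$. Here $\tilde u$ has the hinted coordinates in $\mathcal X$. The rest of its hinted squared norm, if positive, is placed along a unit vector of $\mathcal X^\perp$ chosen from the past.
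3. Draw each $o$ from $N(\hat\alpha u,I)$.

Only the third rule involves $x^\dagger$. So $\zeta=\sum_jB_j^T\sum\hat\alpha\,o$ is sufficient under $\tilde{\mathbb P}$, the inner sum running over group $j$. Each coefficient is chosen before its noise, and the sums of their squares are deterministic. The usual exponential martingale then shows that $\zeta$ has the law (3.1), with parameters $p_j+\eta$.

We bound $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$ by the chain rule. Each hint contributes $O(\log d)$. By (B.3), each outer step contributes $O(1)$.

Consider an inner step. Under $\mathbb P$, an orthogonal map fixing $\mathcal X$ takes $u$ to within $O(d^{-4})$ of $\tilde u$, and leaves both likelihoods in (B.2) unchanged. Since $C\succeq\sigma^2I$, the function $\ln\mathcal L$ has Lipschitz constant $O(d+\|b\|^2+\|G\|_F^2)$ on a ball of radius $O(\sqrt d)$. This constant has mean $O(d^2)$. So each inner step contributes $O(d^{-2})$, and so does the initial draw of $b$. Altogether,

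$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=O((Q+1)\log d)=o(d).$$

Apply Lemma B.1 to the hinted projection of $u$ onto $\mathcal X$ at the stopping time. Since $v_j^t$ is nonincreasing in $t$,

$$v_j^t\ge m_j(p+\eta\mathbf 1)-o_P(1)\quad\text{simultaneously for all }t\text{ with }\hat p^{t-1}\le p.$$

With $j=0$, the lemma bounds the error of the output in the same way on the event $\hat p^T\le p$.

Take a union bound over a finite grid of values of $p$, and then let the mesh and $\eta$ tend to zero. Uniformly in $t$, we obtain

$$v_j^t\ge m_j(\hat p^{t-1})-o_P(1),\qquad \|\hat x-x^\dagger\|^2/d\ge m_0(\hat p^T)-o_P(1).$$

Since the prior is centered, we also have $v_j^0\to m_j(0)$. Lemma A.1, applied to the table $\hat q_i=(n_j/d)/(\sigma^2+v_j^{t(i)})$, gives $\hat p^T\le p^T+o_P(1)$. The theorem follows. ∎

## Appendix C. The proof of Theorem 4.3

Write $f\approx f'$ if $\|f-f'\|=o_P(\sqrt d)$. We use two facts.

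*Orthogonality.* Suppose that some observations have sufficient statistic $\zeta_p$, and that $h$ is a function of them with $\|h\|=O_P(\sqrt d)$. Then

$$\langle h,x^\dagger-\bar x_p\rangle=o_P(d).\tag{C.1}$$

It is enough to show that $\mathbb E\|V_p\|=o(d)$. Fix $s>0$. By (3.2), we can raise $p_0$ by at most $s$ to get a point $p'$ with $\mathbb E\|V_{p'}\|_F^2\le\beta d/s$. The law of total variance gives

$$\mathbb E\|V_p\|\le\sqrt{\beta d/s}+d\big(m_0(p)-m_0(p+s\mathbf e_0)+o(1)\big).$$

Now let $d\to\infty$ and then $s\to0$.

*Gaussian conditioning* [8, 21]. Let $\mathsf G$ have $(\gamma+o(1))d$ rows and independent $N(0,1/d)$ entries. Suppose it is queried adaptively a bounded number of times. Let $\bar e_k$ and $\bar y_k$ be the Gram–Schmidt bases of the forward and adjoint queries.

The new part of each answer is a fresh Gaussian vector, projected off a subspace of bounded dimension. So, up to an error $O_P(d^{-1/2})$ in operator norm, the explored part of $\mathsf G$ is $F+Z^T$, where

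$$F=d^{-1/2}\sum_kf_k\bar e_k^T,\qquad Z=d^{-1/2}\sum_kz_k\bar y_k^T.$$

Each $f_k$ and $z_k$ is standard Gaussian and independent of everything before it. In particular, $F^TF\to\gamma I$ on the span of the forward queries, and $F^Tw\approx0$.

Now fix a cell in group $j$, with matrix $\mathsf GB_j$, noise $w$ and $(\gamma+o(1))d$ rows. Let $0=t_0<t_1<\cdots$ be its visit times, counting the initialization, and set $p^{-1}=0$. Put

$$e_r=B_j(x^\dagger-x^{t_r}),\qquad v_r=m_j(p^{t_r-1}),\qquad s_r=\sigma^2+v_r,\qquad \alpha_r^2=\gamma\Big(\frac1{s_r}-\frac1{s_{r-1}}\Big),$$

with $1/s_{-1}=0$. On this cell, the algorithm computes

$$s_ry_r=\mathsf Ge_r+\sigma w+v_ry_{r-1},\qquad y_{-1}=0.$$

We regard $e_r$ and $y_r$ as the queries to $\mathsf G$. If $\gamma>0$, every $\alpha_r$ is positive: each visit strictly increases $p_j$, which strictly decreases $m_j$.

We prove by induction on time, for all cells together, that

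$$s_ry_r\approx Fe_r+\sigma w,\qquad y_r\approx\sqrt d\sum_{k\le r}\alpha_k\bar y_k,\qquad \mathsf G^Ty_r\approx\sum_{k\le r}\alpha_kz_k+\frac{\gamma}{s_r}e_r.\tag{C.2}$$

Assume (C.2) for the visits before time $t$. Introduce the ideal observations $o_k=\alpha_kB_jx^\dagger+z_k$. Their noises are independent of each other, across all cells, and of $x^\dagger$. By the third relation in (C.2), the cell contributes approximately $B_j^T\sum_k\alpha_ko_k$ to $\zeta$.

Summing over cells, $\zeta$ is approximately the sufficient statistic of the ideal observations, which has the law (3.1) with $p=p^{t-1}$. By (R2), $x^t$ is approximately their posterior mean.

Suppose that the cell is visited at $t=t_r$. By (R1), $\|e_r\|^2/d\to v_r$. For $k<r$, both $e_k-e_r$ and $z_k+\alpha_ke_r$ are approximately functions of the ideal observations. So (C.1) gives

$$\langle e_k,e_r\rangle/d\to v_r,\qquad \langle z_k,e_r\rangle/d\to-\alpha_kv_r.$$

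The second limit gives $Z^Te_r\approx-v_ry_{r-1}$, which proves the first relation in (C.2).

That relation gives $\langle y_k,y_r\rangle/d\to\gamma/s_k$ for $k\le r$. So the differences $y_k-y_{k-1}$ are asymptotically orthogonal, with squared norms $\alpha_k^2d+o_P(d)$. This proves the second relation. If $\gamma=0$, both of its sides are negligible.

Finally, $\mathsf G^Ty_r\approx Zy_r+F^T(Fe_r+\sigma w)/s_r$ gives the third relation. This completes the induction. At the end, $\hat x$ is approximately the posterior mean at parameter $p^T$, and (R1) proves the theorem. ∎

## Appendix D. The proof of Theorem 5.3

Put $U=2/(1/K+\chi)$, $W=\operatorname{diag}(r)^{-1}M\operatorname{diag}(r)$ and $\Omega=\operatorname{diag}(\omega)W$. The matrix $W$ is stochastic, has positive entries and has stationary vector $\omega$.

By (3.2), $M$ is a positive diagonal matrix times a symmetric positive semidefinite matrix. Hence $\Omega$ is symmetric positive semidefinite. Since $\Omega\mathbf 1=\omega$, the Cauchy–Schwarz inequality gives $\Omega\succeq\omega\omega^T$.

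### D.1. A linear model

Let each row store a *level* $\ell_i$, initially zero, and let $L$ be the vector of group averages. A visit to a row of group $j$ sets

$$\ell_i\leftarrow1+(WL)_j.\tag{D.1}$$

*Every schedule of cost $R$ leaves all levels below $UR+o(R)$.* Let $\langle f\rangle$ be the $\omega$-weighted mean of the group averages of $f$, and put

$$\mathcal V=\langle\ell^2\rangle-L^T\Omega L\ \ge\ \tfrac12\sum_{j,k}\Omega_{jk}(L_j-L_k)^2.$$

Suppose step $t$ changes the table by $\Delta_t$ and changes $L$ by $\bar\Delta_t$. Expanding the squares and using (D.1), we find that $\mathcal V$ changes by $2\omega^T\bar\Delta_t-\langle\Delta_t^2\rangle-\bar\Delta_t^T\Omega\bar\Delta_t$. So at the end, with $\bar L=\omega^TL$,

$$\mathcal V+\sum_t\langle\Delta_t^2\rangle+\sum_t\bar\Delta_t^T\Omega\bar\Delta_t=2\bar L.\tag{D.2}$$

In particular, $L_j=\bar L+O(\bar L^{1/2})$.

Let $R_j$ be the number of passes over group $j$, so that $\sum_j\theta_jR_j\le R$. Two applications of Cauchy–Schwarz give

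$$\sum_t\langle\Delta_t^2\rangle\ge\sum_j\frac{\omega_jL_j^2}{R_j}\ge\frac1R\Big(\sum_j\sqrt{\theta_j\omega_j}\,L_j\Big)^2.$$

For finite $K$ there are $KR$ steps, so the last sum in (D.2) is at least $\bar L^2/(KR)$. Therefore

$$(\chi+1/K)\bar L^2-O(\bar L^{3/2})\le2R\bar L.$$

Every level is at most $1+\max_jL_j$, and the claim follows.

*A matching schedule.* Split group $j$ into $K_j$ equal parts. At each step, visit the next part of every group in cyclic order. A step costs $\sum_j\theta_j/K_j$. The values written satisfy

$$\lambda_j^t=1+\sum_k\frac{W_{jk}}{K_k}\sum_{s=1}^{K_k}\lambda_k^{t-s}.$$

This recursion has a solution $\lambda_j^t=ct+c_j$ with $c=2/(1+\sum_j\omega_jK_j)$, because the range of $I-W$ is $\omega^\perp$. The recursion is monotone and commutes with adding a constant. So all levels are $ct+O(1)$, and the gain per pass is

$$\frac{2}{\big(1+\sum_j\omega_jK_j\big)\sum_j\theta_j/K_j}.$$

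For $K_j=K$ this is $2K/(K+1)$, which equals $U$ if $\omega=\theta$. For $K_j\sim k\sqrt{\theta_j/\omega_j}$ and $k\to\infty$, it tends to $2/\chi$.

### D.2. Transfer to the state evolution

Let $P^0=\Psi(0)$ and $P^{k+1}=\Psi(P^k)$ be the full-batch orbit, and put $h^k=P^{k+1}-P^k$. Start from the table that equals $P^k_j$ on group $j$, and write its later entries as $P^k_j+h^k_j\ell_i$. The update becomes

$$\ell_i\leftarrow1+\frac{\Psi_j(P^k+\operatorname{diag}(h^k)L)-\Psi_j(P^k)}{h^k_j}.\tag{D.3}$$

Fix a bounded box of values of $L$ and a tolerance $\eta$. Call $k$ *good* if $h^k$ is positive and (D.3) is within $\eta$ of (D.1) on the box.

As $\delta\downarrow\delta_c$, the number of indices $k<\tau_1$ that are not good stays bounded. Indeed, the orbit is monotone and bounded, so only boundedly many increments exceed any fixed size. If $h^k$ is small, compactness puts $P^k$ near one of the fixed points in Definition 5.2, where the Jacobian is close to $M$. Suppose this also holds for a large fixed number of preceding steps. Then $h^k$ is a long product of matrices close to $M$, applied to a nonzero nonnegative vector. By the Perron–Frobenius theorem its direction is close to $r$, so $k$ is good.

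Fix a large $R$. Choose the box large enough for all runs of cost at most $(U+2)(R+1)$, and then choose $\eta$ small. By the argument of Lemma A.1, such runs from a good index stay within $1/2$ of the linear model. In particular, for $s$ in this range, $P^{k+s}$ has levels within $1/2$ of $s$.

Take any schedule of cost $\tau$ that reaches accuracy $\varepsilon$. Cut it into segments of cost between $R$ and $R+1$, the last possibly shorter. Before each segment, raise the table to an orbit point with a good index. The segment then advances the index by at most $UR+o(R)$. Skipping the indices that are not good adds $O_R(1)$ in total. Hence

$$\tau_1\le(\tau/R+1)(UR+o(R))+O_R(1).$$

Letting $\delta\downarrow\delta_c$ and then $R\to\infty$ proves the upper bound on $\Upsilon_K^\star$.

For the matching lower bound, run the schedule of Section D.1 for $R$ passes from each good index, and then lower the table to an orbit point. At any other index, one pass over all rows advances the index by at least one. The same limits give the claimed equalities.

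Finally, let $J=1$. In the linear model, (4.3) gains exactly one level per pass. Within a pass of (4.4), the gain $g_t$ obeys $g_t=g_{t-1}+(1+g_{t-1})/K$, so a pass gains $(1+1/K)^K-1$.

Both recursions are monotone in the value of $p$ at the start of a pass, so the same transfer applies. An index that is not good takes $O(1)$ passes to cross. This is because $\Psi(p)-p\ge\min(1,\inf\Psi')\,h^k$ on $[P^k,P^{k+1}]$, and $\Psi'$ is bounded away from zero on bounded intervals. ∎

## Appendix E. The proofs of Theorem 5.4 and Proposition 5.5

*Proof of Theorem 5.4.* We have $m_1(p)=\int\lambda(1+p\lambda)^{-1}\,d\nu(\lambda)$, where $\nu$ is the limiting spectrum of $\Gamma\Sigma_1$. So $\Psi$ is a multiple of a harmonic mean of positive affine functions, and is concave.

Let $p(\cdot)$ solve (4.2), and put $h(p)=\Psi(p)-p$. The solution is strictly increasing, so $h$ is positive along it. By Theorem 4.5, it suffices to show that the orbit $P^k$ reaches $p(\tau)$ within $2\tau+\ln(1+\mathrm{snr})+4$ steps. Let $\tau'$ be the first time in $[0,\tau]$ at which $\Psi'(p)\le1$, or $\tau'=\tau$ if there is none.

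*Before $\tau'$.* The variance of the table is

$$V(t)=\int_{t-1}^t\Psi(p(s))^2\,ds-p(t)^2.$$

It satisfies $V\ge0$, $V(0)=0$ and $V'=2hp'-(p')^2$ almost everywhere. In this phase $h$ is nondecreasing, so integration by parts gives $\int_0^{\tau'}V'/h^2\ge0$. For $I=\int_0^{\tau'}p'/h$, it follows that

$$I^2\le\tau'\int_0^{\tau'}(p'/h)^2\le2\tau'I.$$

Thus $I\le2\tau'$.

A full-batch step inside $[P^0,p(\tau')]$ contributes at least

$$\frac{h(P^k)}{h(P^{k+1})}\ge1-\ln\frac{h(P^{k+1})}{h(P^k)}$$

to $I$. If there is such a step, concavity gives $h(P^0)\ge h(0)=\Psi(0)$. Also $h\le\delta/\sigma^2=(1+\mathrm{snr})\Psi(0)$. Summing over the steps, the orbit passes $p(\tau')$ within $2\tau'+\ln(1+\mathrm{snr})+1$ steps.

*After $\tau'$.* Suppose $\tau'<\tau$. Let $\Phi$ be affine on $[0,1]$, with $\Phi(0)=p(\tau')$ and $\Phi(1)=\Psi(p(\tau'))$. Extend it by $\Phi(s+1)=\Psi(\Phi(s))$.

Since $\Psi'(p(\tau'))\le1$, the function $\Phi$ is concave on $[0,2]$. Since $\Psi$ is concave and increasing, $\Phi$ is then concave on $[0,\infty)$. For $s\ge0$, Jensen's inequality gives

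$$\int_{s-1}^s\Psi(\Phi(2t+2))\,dt=\int_{s-1}^s\Phi(2t+3)\,dt\le\Phi(2s+2).$$

So $\Phi(2s+2)$ is a supersolution of (4.2), and it dominates $p(\tau'+s)$ on $[-1,0]$. By comparison, $p(\tau)\le\Phi(2(\tau-\tau')+2)$. At most $2(\tau-\tau')+3$ further full-batch steps are therefore needed. ∎

*Proof of Proposition 5.5.* Write $m=m_0=m_1$. Revealing the support gives $m(p)\ge\rho/(1+p)$. Hence $1+P^k\le(1+1/\rho)^{k+1}$, and

$$\tau_1\ge\frac{\ln(1/\varepsilon)}{\ln(1+1/\rho)}-O_\rho(1).$$

In unit noise, soft thresholding at level $\lambda$ has risk at most $1+\lambda^2$ everywhere, and at most $e^{-\lambda^2/2}$ at zero [22]. Taking $\lambda^2=2\ln(1/\rho)$ gives $m(p)\le\kappa/p$, where $\kappa=2\rho(1+\ln(1/\rho))$.

While $m(p)>\varepsilon=\sigma^2$, we therefore have $\Psi(p)\ge p/(2\kappa)$. The recursion (4.3), with $K\to\infty$, then gives

$$\tau_\infty\le\frac{\ln(1/\varepsilon)}{1/(2\kappa)-1}+O_\rho(1).$$

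Dividing the two bounds proves the claim. ∎
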